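# A Short Proof of the Greedy Probing Guarantee for Sequential User-Centric Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Probing-augmented User-Centric Selection (PUCS), a decision maker pays to inspect some of $M$ arms and then distributes $K$ plays among all of them. Xu et al. showed that, when the distributions are known, their greedy probing algorithm earns at least a fraction $\zeta=(e-1)/(2e-1)$ of the optimum. We give a short, self-contained proof for the same algorithm, model and constant. Its only combinatorial step is a coloring of the plays, obtained by letting each play point to the holder of the resource it wants. The proof uses neither submodularity nor any theorem about matchings. Separately, we show that the explicit regret bound stated for the online version of the algorithm does not hold as printed.

## 1 Introduction

User-centric selection [2] is a multi-play bandit model in which several plays may share an arm, up to a random capacity. In ridesharing, for example, the plays are drivers, the arms are pickup locations, and the capacity is the number of waiting passengers. Xu, Chen, Li, Bian, Dall'Anese and Zheng [8] added probing to this model. Before dispatching, the platform may inspect a few locations, at the price of a fraction of its reward.

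Their main theorem [8, Theorem 1] says that a greedy choice of the probed arms is a $\zeta$-approximation. Their proof uses five lemmas and the theorem of Nemhauser, Wolsey and Fisher [5]. Most of the work goes into a long case analysis for the submodularity of the reward collected from the probed arms.

The analysis needs less than submodularity. Let $a$ be a best assignment to the arms chosen so far, and let $b$ be a best assignment to an optimal set of $r$ arms. We color the plays with these $r$ arms so that any one color class can move from $a$ to $b$ while opening only its own arm. Each play moves in exactly one of the $r$ trials, so the average trial closes a $1/r$ fraction of the gap between $a$ and $b$. The theorem follows in a few lines.

**Contributions.**

- We prove [8, Theorem 1] in full, for arbitrary tie-breaking and arbitrary rewards with finite means. The proof consists of Section 4.1 and Appendix A, and it invokes no outside result.
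- We obtain the required exchange inequality, due in a closely related model to Bar-Noy and Rabanca [1], without their decomposition into paths and cycles or their parity argument.
- As a side result, we give a counterexample to the explicit online bound in [8, Theorem 2].

## 2 Related Work

The substitutes property of optimal assignments goes back to Shapley [6]. In auction theory it appears as the submodularity of OXS valuations [4]. Bar-Noy and Rabanca [1, Lemma 2] prove submodularity by alternating paths, and Kulik et al. [3, Theorem 6] reprove it. Either result can replace the submodularity lemma of [8], after passing from resource units to arms and taking expectations.

The closest work is Lemma 3 of [1], on the seminar assignment problem. It is our Lemma 2 for bins that must be filled exactly. The idea of combining two matchings into one hybrid matching per bin, and feeding the result directly into a greedy analysis, is also in [1]. We claim neither the inequality nor that idea. Our contribution is a shorter construction and verification of the hybrids, and the resulting proof of the PUCS guarantee. We know of no earlier proof of that guarantee other than the one in [8].

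Pointing to the owner of a desired object is familiar from Gale's top trading cycles [7]. The geometric recurrence for greedy is that of [5]. Splitting the optimum into a probed and an unprobed part follows [8].

## 3 The PUCS Framework

We recall one round of the model of [8].

### 3.1 Arms, Plays and Resources

Arm $m\in[M]$ has a random number $N_m\in\{1,\dots,D_{\max}\}$ of resource units. Play $k\in[K]$ earns $X_{m,k}$ if it receives a unit of arm $m$. These variables are independent, and the means $\mu_{m,k}=\mathbb E X_{m,k}$ are finite.

A *profile* is a family of disjoint sets $C_m\subseteq[K]$, where $C_m$ contains the plays sent to arm $m$. The sets need not cover $[K]$. For $x\in\mathbb R^K$, let $\operatorname{top}(C;x,n)$ be the sum of the $\min\{n,|C|\}$ largest values among $x_k$, $k\in C$.

### 3.2 Probing

Probing a set $S$ reveals $N_m$ and $X_m=(X_{m,k})_k$ for all $m\in S$, before the profile is chosen. Arm $m$ then *returns*

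$$
\operatorname{top}(C_m;X_m,N_m)\ \text{ if } m\in S,
\qquad
\mathbb E_{N_m}\operatorname{top}(C_m;\mu_m,N_m)\ \text{ if } m\notin S.
$$

At most $I$ arms may be probed. Probing $i$ arms costs a fraction $\alpha(i)$ of the reward, where $\alpha:\{0,\dots,I\}\to[0,1]$ is nondecreasing, $\alpha(0)=0$ and $\alpha(I)=1$.

### 3.3 Objective

Let $f(S)$ be the expected total return of the best profile chosen after probing $S$. The objective is

$$R(S)=(1-\alpha(|S|))\,f(S).$$

We write $S^*$ for a maximizer of $R$ over sets of size at most $I$.

## 4 The Offline Setting

### 4.1 Offline Greedy Probing

For a fixed realization, let $h(S)$ be the best return from the probed arms alone, and let $g(S)$ be its mean:

$$
h(S)=\max_{\text{profiles}}\ \sum_{m\in S}\operatorname{top}(C_m;X_m,N_m),
\qquad g(S)=\mathbb E\,h(S).
$$

In [8], $h$, $g$ and $f(\emptyset)$ are called $h_{\rm prob}$, $f_{\rm prob}$ and $f_{\rm unprobed}(\emptyset)$.

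> **Algorithm 1** (Offline Greedy Probing [8])
>
> 1. Set $S_0=\emptyset$.
> 2. For $i=1,\dots,\min\{I-1,M\}$, set $S_i=S_{i-1}\cup\{m\}$, where $m\notin S_{i-1}$ maximizes $g(S_{i-1}\cup\{m\})$.
> 3. Choose $j$ maximizing $(1-\alpha(j))\,g(S_j)$.
> 4. If this maximum is less than $f(\emptyset)$, return $S^{\rm pr}=\emptyset$. Otherwise return $S^{\rm pr}=S_j$.

We use two lemmas, both proved in Appendix A. The first only unpacks the definitions.

**Lemma 1.** *The function $g$ is nondecreasing, $g(\emptyset)=0$, and $g(S)\le f(S)\le g(S)+f(\emptyset)$ for every $S$.*

**Lemma 2.** *For every realization and all $S,O\subseteq[M]$ with $r=|O|\ge1$,*

$$\sum_{m\in O}h(S\cup\{m\})\ \ge\ h(O)+(r-1)\,h(S).$$

**Theorem 1** ([8, Theorem 1]). *The output of Algorithm 1 satisfies $R(S^{\rm pr})\ge\zeta R(S^*)$, where $\zeta=\frac{e-1}{2e-1}$.*

*Proof.* Let $V\ge0$ be the larger of the two numbers compared in step 4. Since $R(\emptyset)=f(\emptyset)$ and $f\ge g$, we have $R(S^{\rm pr})\ge V$.

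Put $r=|S^*|$. If $r=0$ or $r=I$, then $R(S^*)$ equals $f(\emptyset)$ or $0$, so $R(S^*)\le V$ and we are done. Otherwise $S_0,\dots,S_r$ are all defined.

For $i<r$ and every arm $m$, we have $g(S_{i+1})\ge g(S_i\cup\{m\})$. This is the greedy rule if $m\notin S_i$, and monotonicity if $m\in S_i$. Averaging over $m\in S^*$ and using the expectation of Lemma 2 gives

$$g(S_{i+1})\ \ge\ \tfrac1r\,g(S^*)+\bigl(1-\tfrac1r\bigr)g(S_i).$$

Starting from $g(S_0)=0$, we obtain

$$g(S_r)\ \ge\ \bigl(1-(1-\tfrac1r)^r\bigr)g(S^*)\ \ge\ \tfrac{e-1}{e}\,g(S^*).\tag{1}$$

Therefore

$$
\begin{aligned}
R(S^*)&\le(1-\alpha(r))\,g(S^*)+f(\emptyset)\\
&\le\tfrac{e}{e-1}\,(1-\alpha(r))\,g(S_r)+f(\emptyset)\\
&\le\tfrac{e}{e-1}\,V+V\ =\ V/\zeta .
\end{aligned}
$$

The three inequalities use Lemma 1, inequality (1) and the definition of $V$, in that order. ∎

### 4.2 Comparison with Earlier Arguments

A proof through submodularity, whether it starts from [8], [1, Lemma 2] or [3], must first establish that property and then derive the one-step greedy inequality from it. Here a single coloring gives the one-step inequality directly, at the level of arms.

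The most direct alternative that we can assemble from the literature adapts [1, Lemma 3]. Its proof decomposes the union of two matchings into alternating paths and cycles. It shows by an endpoint and parity argument that no component contains new units of two different bins, and then distributes the components among the bins.

Our color classes are unions of such components, but the proof never needs their structure. A play has at most one pointer to follow, so its color is unambiguous by construction. Each of the two feasibility conditions is then checked by looking at a single pointer.

## 5 The Online Setting

The online algorithm OLPA of [8] chooses its probing set $S_t^{\rm pr}$ in round $t$ by running Algorithm 1 on empirical distributions. Its $\zeta$-regret is $\sum_{t\le T}\bigl(\zeta R(S^*)-R(S_t^{\rm pr})\bigr)$. For a confidence parameter $\delta\in(0,1)$, Theorem 2 of [8] states the upper bound

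$$
\frac{\sqrt2}{2}M\delta\Bigl(\ln\frac{KT}{\delta}\Bigr)^2
+4D_{\max}K\Bigl(\sum_{m}\max_{k\in C_m}\mu_{m,k}\Bigr)\sqrt{2T\ln\frac2\delta}.\tag{2}
$$

Theorem 1 does not depend on this statement. We do not reprove it, because it fails as printed.

**Proposition 1.** *For every $T\ge2$ there is an instance with rewards in $[0,1]$ on which, for $\delta=T^{-6}$, expression (2) is $O(\sqrt{T\ln T})$ with an absolute constant, while the $\zeta$-regret of OLPA is at least $\zeta T/4-4$. The lower bound holds both in expectation and with probability at least $1-1/T$.*

The proof is in Appendix B. The instance grows with $T$, so the proposition does not exclude a $\sqrt T$ bound with a different dependence on the instance.

## 6 Conclusion

The $(e-1)/(2e-1)$ guarantee for greedy probing follows from one coloring of the plays and one geometric recurrence. The coloring is applied to each realization separately and makes no use of the reward distributions.

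## Appendix A: Proofs for the Offline Case

**Proof of Lemma 1.** Clearly $h(\emptyset)=0$. An arm with no plays returns $0$, so making more arms available, probed or not, cannot lower the best return. Hence $g$ is nondecreasing and $g\le f$.

In any profile, the arms of $S$ return at most $h(S)$. The other arms return at most $f(\emptyset)$, since their part of the profile has the same value when nothing is probed. Taking the maximum and then the expectation gives $f(S)\le g(S)+f(\emptyset)$. ∎

**Proof of Lemma 2.** An *assignment on $S$* gives distinct resource units of arms in $S$ to some of the plays and leaves the rest idle. Its value is the total reward earned. Dropping unserved plays does not change the return of a profile, so $h(S)$ is the largest value of an assignment on $S$.

Take best assignments $a$ on $S$ and $b$ on $O$, and fix $m_0\in O$. Say that play $k$ *points to* play $l$ if $b$ gives $k$ the unit that $a$ gives $l$. Each play points to at most one play, possibly itself.

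Follow the pointers starting at $k$. If the walk stops, possibly at $k$ itself, and $b$ sends its last play to arm $m$, give $k$ the color $m$. In every other case give $k$ the color $m_0$. By construction, a play has the same color as the play it points to.

For $m\in O$, let $c_m$ agree with $b$ on the plays of color $m$ and with $a$ on all other plays. Then $c_m$ is an assignment on $S\cup\{m\}$:

- *No unit is used twice.* Neither $a$ nor $b$ repeats a unit, so a repetition would make a play of color $m$ point to a play of another color.
- *Only arm $m$ is used outside $S$.* If $c_m$ gives $k$ a unit outside $S$, then $k$ follows $b$ and has color $m$. Since $a$ does not use that unit, the walk from $k$ stops at $k$, so the unit belongs to arm $m$.

Each play follows $b$ in exactly one of the $r$ assignments $c_m$, and follows $a$ in the other $r-1$. Their values therefore sum to $h(O)+(r-1)h(S)$. The value of $c_m$ is at most $h(S\cup\{m\})$, which proves the lemma. ∎

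## Appendix B: Proof for the Online Case

This appendix is not used in the proof of Theorem 1.

**Proof of Proposition 1.** Take $K=D_{\max}=1$ and $M=I=T^3$, with $\alpha(i)=i/(2M)$ for $i<M$. Independently across arms and rounds, let each reward be $1$ with probability $1/M$, and $1/M$ otherwise. Every mean is at most $2/M$, so (2) is $O(\sqrt{T\ln T})$. Probing $M-1$ arms gives the first bound below, and Lemma 1 gives the second:

$$
R(S^*)\ge\tfrac12\bigl(1-(1-1/M)^{M-1}\bigr)\ge\tfrac14,
\qquad R(S)\le\frac{2(|S|+1)}{M}.
$$

Let $Z$ be the set of arms whose reward equals $1$ in at least one of the $T$ rounds, whether observed or not. Then $\mathbb E|Z|\le T$.

Consider a round $t\ge2$, with the estimators of [8, Section 5.1]. Every estimated capacity is $1$. An unobserved arm contributes nothing to the empirical version $\hat g$ of $g$, and an observed arm outside $Z$ has constant empirical reward $1/M$. At least one arm has been observed, namely the one played in round 1.

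Greedy therefore starts with an observed arm, which secures reward at least $1/M$. After that, only arms of $Z$ can have positive gain. Once all gains vanish, every remaining empirical reward is almost surely at most the current maximum, so $\hat g$ never increases again. Thus $\hat g(S_i)$ is constant and positive for $i\ge|Z|+1$. Since $\alpha$ is strictly increasing, $|S_t^{\rm pr}|\le|Z|+1$.

Using $R\le1$ in round 1, the regret is at least

$$\frac{\zeta T}{4}-1-\frac{2T(|Z|+2)}{M}.$$

This is at least $\zeta T/4-4$ whenever $|Z|\le T^2$, which has probability at least $1-1/T$ by Markov's inequality. The same bound holds in expectation because $\mathbb E|Z|\le T^2$. ∎
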